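# Sharp uniform error rates for Bayesian model-averaged hypothesis testing

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian test can be reported in frequentist terms only if its error rate is known. For model-averaged tests in regression, Fryer, Arning and Wilson gave a chi-squared approximation to the familywise error rate (FWER), pointwise in the parameters and for a fixed number of variables, $\nu$. Here we determine the uniform behaviour of the same tests. In Gaussian regression, let $\varepsilon$ be the penalty per variable in the posterior odds, and let $\nu=\varepsilon^{-a+o(1)}$ with $0\le a<1$. Uniformly over designs and over effects satisfying a separation condition, the FWER is asymptotically between $\sqrt{1-a}$ and $1/\sqrt{1-a}$ times its chi-squared approximation. Both factors are sharp, as is the separation constant when $a=0$. We then remove all conditions on effect sizes. For fixed $\nu$ and prior, and multiple correlations at most $\rho$, the worst-case FWER has exact order $n^{-\kappa/2}/\log n$, where $\kappa=(1-\rho\sqrt{\nu-1})^2/(1-\rho^2)$, provided $0<\rho\sqrt{\nu-1}<1$. If $\rho\sqrt{\nu-1}>1$, it tends to one. For fixed $\nu$, the uniform approximation and the worst-case upper bound extend to regular likelihood models.

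*Keywords*: Bayesian model averaging, canonical correlation, familywise error rate, hypercontractivity, uniform convergence

## 1. Introduction

The evidence that a variable affects an outcome depends on which other variables enter the regression. Bayesian model averaging deals with this by weighing all subsets of variables at once. Its guarantees are conditional on the prior, so it is useful to know how often it makes a false discovery at a fixed parameter value. Since that value is unknown, the answer is needed uniformly over the parameter space.

Fryer, Arning and Wilson (2025) observed that thresholding posterior odds is a closed testing procedure (Marcus, Peritz and Gabriel, 1976). Their method, Doublethink, builds on the Bayes factors of Johnson (2005, 2008). Its main results, their Theorems 2 and 3, approximate the false positive rate (FPR) and bound the FWER by a chi-squared tail probability. These results are pointwise in the parameters and hold the number of variables fixed. Their Theorem 4 gives a uniform upper bound for two variables whose non-zero effects exceed a fixed constant. They found inflation when effects are small and variables correlated, and proposed to mitigate it by grouping variables with high pairwise correlation. The method has since been applied with 1,912 variables (Arning, Fryer and Wilson, 2026).

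Several other lines of work are close to this problem. Chan (2009) obtained a chi-squared approximation to the probability that an average of $N$ likelihood ratios over scanning windows exceeds $x$, when $\log N=o((\log x)^{1/3})$. Similar approximations underlie the harmonic mean $p$-value (Wilson, 2019) and the Cauchy combination test (Liu and Xie, 2020), whose calibration for many equicorrelated tests was studied by Ota (2026). Rossell (2022) bounded the type I errors of Bayesian model selection in high dimensions under signal strength conditions, obtaining rates but not leading constants. Leeb and Pötscher (2005) explained why pointwise limits mislead after consistent model selection, and Ji and Jin (2012) analysed error exponents of subset selection with rare, weak effects in particular correlated designs.

In this paper we strengthen the Doublethink theorems in two ways. First, we make them uniform over designs and parameters, with effects shrinking at rate $\sqrt{(\log n)/n}$ and polynomially many variables, and we find the exact range of the relative error (Theorems 1 and 2). Second, we find the exact order of the worst-case FPR and strong-sense FWER when effect sizes are unrestricted (Theorems 3 and 4). Theorem 5 carries the fixed-dimensional guarantees to regular likelihood models. We do not rely on the earlier tail approximation. Its proof appeals to uniform convergence of distribution functions, which controls the absolute but not the relative error of a vanishing tail probability.

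## 2. A familywise error occurs exactly when the smallest true null hypothesis is rejected

**Definition 1 (Gaussian regression problem).** We observe $y=X\beta+g$, where $g$ is a standard normal vector and $X$ has non-zero columns $x_1,\dots,x_\nu$. The error variance is known and scaled to one, and nuisance covariates such as an intercept have been projected out. The matrix $X$ need not have full rank. A model is a set $s\subseteq\{1,\dots,\nu\}$, and $P_s$ is the projection onto the span of its columns. The true model is $S=\{j:\beta_j\ne0\}$. The maximized likelihood ratio of model $t$ to model $s$ is
$$R_{t:s}=\exp\{(\|P_ty\|^2-\|P_sy\|^2)/2\}.$$

**Definition 2 (Doublethink test; Fryer et al., 2025).** Let $n$ be the sample size, $\mu$ the prior odds of including a variable and $h$ the prior precision. Put
$$\xi_n=\frac h{n+h},\qquad c=1-\xi_n,\qquad \varepsilon=\mu\sqrt{\xi_n},\qquad L=\log(1/\varepsilon).$$
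The posterior odds between models are $\mathrm{PO}_{t:s}=\varepsilon^{|t|-|s|}R_{t:s}^{\,c}$, and $\mathrm{PO}_s=\mathrm{PO}_{s:\emptyset}$. A proper subset $v$ of the variables indexes the null hypothesis $S\subseteq v$, which tests $N=\nu-|v|$ variables. It is rejected when
$$\mathrm{PO}(v):=\frac{\sum_{s\not\subseteq v}\mathrm{PO}_s}{\sum_{s\subseteq v}\mathrm{PO}_s}\ \ge\ \tau .$$

**Definition 3 (Error rates).** For $v\supseteq S$, the FPR is $\alpha_{v,\beta}=\Pr(\mathrm{PO}(v)\ge\tau)$. Since $\mathrm{PO}(v)\le\mathrm{PO}(S)$, the probability of rejecting some true null hypothesis is $\mathrm{FWER}(\beta)=\alpha_{S,\beta}$, taken as zero if every variable is in $S$. The strong-sense FWER is $\sup_\beta\mathrm{FWER}(\beta)$. The chi-squared approximation to the FPR is
$$\bar\alpha_N=G\Big(\frac{\tau}{N\varepsilon}\Big),\qquad G(x)=\Pr(\chi^2_1\ge2\log x)\sim\frac1{x\sqrt{\pi\log x}}\quad(x\to\infty).$$

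In this notation, Fryer et al. state that $\alpha_{v,\beta}/\bar\alpha_N\to1$ for fixed $\beta$ and $\nu$.

**Definition 4 (Asymptotic regime).** The threshold $\tau>0$ is fixed. All other quantities may depend on $n$, subject to
$$\varepsilon\to0,\qquad \xi_nL\to0,\qquad (\log\nu)/L\to a\in[0,1).$$

If $\mu$ and $h$ are fixed, then $2L=\log n+O(1)$ and $\nu=n^{a/2+o(1)}$. If instead $\mu=1/\nu$, then $\nu$ may be any power of $n$. In every case $\bar\alpha_N\asymp N\varepsilon/\sqrt L$, uniformly over $1\le N\le\nu$.

## 3. The chi-squared approximation holds uniformly, up to a sharp factor, as the number of variables grows

We measure signal strength by the distance from the true mean to each incorrect model, as in the theory of best subset selection (e.g. Guo, Zhu and Fan, 2020).

**Definition 5 (Separated effects).** For a model $s$, write $d=|S\setminus s|$, $m=|s\setminus S|$ and $\Delta_s=\|(I-P_s)X\beta\|$. Let
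$$\phi_a(d)=\sqrt{\frac{1+2ad}{1-a}}+\sqrt{(1+2a)d},\qquad\text{so that}\quad\phi_0(d)=1+\sqrt d .$$
We call $\beta$ *$b$-separated* if $\Delta_s\ge b\,\phi_a(d)\sqrt{2L}$ whenever $d\ge1$ and $m\le4d/(1-a)$.

The vector $\beta=0$ is always separated. If $X$ has full column rank, put $\mathrm{se}_j^2=[(X^TX)^{-1}]_{jj}$. Then $\Delta_s\ge|\beta_j|/\mathrm{se}_j$ for each $j\in S\setminus s$. It therefore suffices that every non-zero effect be at least $b\,\phi_a(|S|)\sqrt{2L}$ standard errors.

For separated effects, the posterior odds are governed by an average of likelihood ratios with one degree of freedom. We first find the range of its tail probability over all correlation structures.

**Lemma 1 (Tail of an average of correlated likelihood ratios).** Let $Z_1,\dots,Z_N$ be jointly normal with standard normal margins, and put
$$A=\frac1N\sum_{j=1}^Ne^{Z_j^2/2},\qquad T=\sqrt{\frac{\log(Nx)}{\log x}} .$$
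Let $x\to\infty$ with $T$ bounded. Then, uniformly over correlation matrices,
$$\frac1T-o(1)\ \le\ \frac{\Pr(A\ge x)}{G(x)}\ \le\ T+o(1).$$
Under independence, the ratio is $1/T+o(1)$. Under a fixed common correlation $\varrho\in(0,1)$ with $1/\varrho<\liminf T^2$, it is at least $\varrho^{-1/2}-o(1)$.

*Proof.* By a change of measure, convexity and the hypercontractive inequality of Nelson (1973). See Appendix C. ∎

**Theorem 1 (Uniform false positive rate).** Fix $b>1$. In the regime of Definition 4, the following hold uniformly over designs $X$, $b$-separated $\beta$ and null hypotheses $v\supseteq S$.

(a) $\alpha_{v,\beta}/\bar\alpha_N\le(1-a)^{-1/2}+o(1)$.

(b) If $v=S$, then $\alpha_{v,\beta}/\bar\alpha_N\ge(1-a)^{1/2}-o(1)$.

(c) Suppose that $a=0$, and that the partial correlations of $x_i$ and $x_j$ given the columns in $S$, for $i\in v\setminus S$ and $j\notin v$, are bounded in absolute value by a fixed $\bar\rho<1$. Then $\alpha_{v,\beta}/\bar\alpha_N\to1$.

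*Proof.* By Lemma 1 and a fractional moment bound on the remaining models. See Appendix D. ∎

**Corollary 1 (Uniform familywise error rate).** Uniformly over designs and $b$-separated effects with $b>1$,
$$\mathrm{FWER}(\beta)\le(1+o(1))\ \sqrt{\frac{\log(\tau/\varepsilon)}{\log\{\tau/(\nu\varepsilon)\}}}\ \Pr\Big(\chi^2_1\ge2\log\frac{\tau}{\nu\mu\sqrt{\xi_n}}\Big).\tag{1}$$
If $a=0$, the supremum of the FWER over $b$-separated effects is asymptotic to $\bar\alpha_\nu$ for every sequence of designs.

*Proof.* Use part (a) with $\bar\alpha_N\le\bar\alpha_\nu$, and part (b) at $\beta=0$. ∎

**Theorem 2 (The constants cannot be improved).**

(a) Let $\nu\le n$ and $\beta=0$. For orthogonal designs, $\mathrm{FWER}(0)/\bar\alpha_\nu\to\sqrt{1-a}$. For designs with common correlation $\varrho\in(1-a,1)$, the limit inferior of this ratio is at least $\varrho^{-1/2}$, which approaches $(1-a)^{-1/2}$ as $\varrho\downarrow1-a$.

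(b) Let $k\ge1$ and $0<b<1$. There are a fixed non-singular correlation matrix on $k+1$ variables, a constant $\eta>0$ and a sequence of vectors $\beta$, each with $k$ non-zero effects of $b(1+\sqrt k)\sqrt{2L}$ standard errors, such that eventually $\mathrm{FWER}(\beta)/\bar\alpha_\nu\ge\varepsilon^{-\eta}$.

*Proof.* See Appendix E. ∎

Thus, for separated effects, the uncorrected Doublethink bound is asymptotically valid for all designs if and only if $a=0$. Otherwise the square root in (1) is the smallest correction that works for every design.

## 4. Without a minimum effect size, a canonical correlation sets the worst-case error rate

**Definition 6 (Canonical correlation and error exponent).** The largest canonical correlation between the tested and untested variables is
$$\rho_v(X)=\max\big\{\|P_vz\|:\ z\in\operatorname{span}(x_j:j\notin v),\ \|z\|=1\big\}.$$
When one variable is tested, this is its multiple correlation with the others. For an integer $k\ge1$ and $0<\rho<1$, put $r=\rho\sqrt k$. If $r<1$, put
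$$p=\frac{1-r}{1-\rho^2},\qquad \kappa=\frac{(1-r)^2}{1-\rho^2},\qquad\text{so that}\quad0<\kappa<p<1 .$$

The null distribution of the posterior odds depends on the untested effects. The next result bounds the odds by a statistic whose null distribution does not.

**Lemma 2 (A finite-sample pivotal bound).** Suppose that $|v|=k\ge1$, $\rho_v(X)\le\rho$ and $r<1$. For every $y$,
$$\mathrm{PO}(v)\ \le\ (1+1/\varepsilon)^{r}\sum_{t\ne\emptyset,\ t\cap v=\emptyset}\varepsilon^{|t|}\,R_{v\cup t:v}^{1/p}.\tag{2}$$
Consequently, for every $n$, $\nu$ and $0<u<1$,
$$\sup_{\beta:\,S\subseteq v}\alpha_{v,\beta}\ \le\ \Big\{\frac{(1+1/\varepsilon)^r}{\tau}\Big\}^{pu}\Big\{\Big(1+\frac{\varepsilon^{pu}}{\sqrt{1-u}}\Big)^{N}-1\Big\}.\tag{3}$$

*Proof.* Put $\lambda=r/k<1$. Fix $s\subseteq v$ and a non-empty $t$ disjoint from $v$, and write
$$D=\|(P_v-P_s)y\|,\qquad W=\|(P_{v\cup t}-P_v)y\|.$$
Any unit vector in the range of $P_{s\cup t}-P_s$ has the form $w=(I-P_s)z$, with $z$ in the span of the columns in $t$. It satisfies
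$$\varrho^2:=\|P_vw\|^2=\frac{\|P_vz\|^2-\|P_sz\|^2}{\|z\|^2-\|P_sz\|^2}\le\rho^2 .$$
The vector $P_vw$ lies in the range of $P_v-P_s$, and $(I-P_v)w$ lies in the range of $P_{v\cup t}-P_v$. By Cauchy–Schwarz,
$$\langle w,y\rangle^2\le\big(\varrho D+\sqrt{1-\varrho^2}\,W\big)^2\le\Big\{\frac{\varrho^2}\lambda+p(1-\varrho^2)\Big\}\Big(\lambda D^2+\frac{W^2}p\Big).$$
The term in braces increases with $\varrho^2$, and equals $r+(1-r)=1$ at $\varrho=\rho$. Maximizing over $w$ gives $R_{s\cup t:s}\le R_{v:s}^\lambda R_{v\cup t:v}^{1/p}$. Therefore
$$\mathrm{PO}_{s\cup t}\le\varepsilon^{|t|-r}\,R_{v\cup t:v}^{1/p}\ \mathrm{PO}_s^{1-\lambda}\,(\varepsilon^{|s|}\mathrm{PO}_v)^\lambda .\tag{4}$$
By Hölder's inequality,
$$\sum_{s\subseteq v}\mathrm{PO}_s^{1-\lambda}(\varepsilon^{|s|}\mathrm{PO}_v)^\lambda\le\Big(\sum_{s\subseteq v}\mathrm{PO}_s\Big)^{1-\lambda}\big\{(1+\varepsilon)^k\mathrm{PO}_v\big\}^\lambda\le(1+\varepsilon)^r\sum_{s\subseteq v}\mathrm{PO}_s .$$
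Summing (4) over $s$ and $t$ proves (2).

When $S\subseteq v$, the variable $2\log R_{v\cup t:v}$ is chi-squared with at most $|t|$ degrees of freedom, so $\mathbb E R_{v\cup t:v}^u\le(1-u)^{-|t|/2}$. Raising (2) to the power $pu<1$, and using subadditivity of this power and Markov's inequality, gives (3). ∎

**Theorem 3 (Worst-case false positive rate).** Fix $\nu$, $0<\rho<1$ and a null hypothesis $v$ with $|v|=k\ge1$. Let
$$\alpha^*_n=\sup_{X:\ \rho_v(X)\le\rho}\ \ \sup_{\beta:\ S\subseteq v}\ \alpha_{v,\beta}.$$
In the regime of Definition 4:

(a) if $\rho\sqrt k<1$, then $\alpha_n^*\asymp\varepsilon^\kappa/L$, which has order $n^{-\kappa/2}/\log n$ for fixed $\mu$ and $h$;

(b) if $\rho\sqrt k=1$, then $\liminf\alpha_n^*>0$;

(c) if $\rho\sqrt k>1$, then $\alpha_n^*\to1$.

In each case, one fixed non-singular correlation matrix attains the lower bound.

*Proof.* By inequality (4) and explicit constructions. See Appendix F. ∎

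**Theorem 4 (Worst-case strong-sense familywise error rate).** Fix $\nu\ge2$ and $0<\rho<1$. Consider the designs in which every variable has multiple correlation at most $\rho$ with the others. The supremum of the strong-sense FWER over these designs obeys (a)–(c) of Theorem 3 with $k=\nu-1$.

*Proof.* A familywise error requires the models $s\not\subseteq S$ to have posterior probability at least $\tau/(1+\tau)$. Some $j\notin S$ then has posterior inclusion probability, and hence inclusion odds, at least $\tau/\{(1+\tau)\nu\}$. Theorem 3(a) at this threshold, with a union bound over $j$, gives the upper bound. The lower bounds follow because the FWER is at least any FPR, and the designs in Appendix F can be taken in the stated class (Step 4 there). ∎

**Corollary 2 (Inflation in the two-variable model).** For two variables with absolute correlation $\rho\in(0,1)$, and fixed $\mu$ and $h$,
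$$\sup_\beta\mathrm{FWER}(\beta)\big/\bar\alpha_2\ \asymp\ n^{\rho/(1+\rho)}\big/\sqrt{\log n}.$$

*Proof.* Here $\kappa=(1-\rho)/(1+\rho)$. Up to rotation and rescaling of the columns, the design is the extremal one of Theorem 4. ∎

**Corollary 3 (Grouping by pairwise correlation does not ensure control).** For every $\rho_0>0$ there is a fixed non-singular correlation matrix, with all pairwise correlations in $[0,\rho_0]$, for which the strong-sense FWER tends to one. Three variables suffice if $\rho_0>1/2$.

*Proof.* Take $k\ge2$ with $1/k<\rho_0$. The non-zero pairwise correlations in Step 3 of Appendix F equal $r/k$. Choose $r$ slightly above one. ∎

In such a design, the rule of Fryer et al. at level $\rho_0$ groups no variables, so their grouped error rate $\mathrm{FWER}_{\rho_0}$ also tends to one.

## 5. The uniform guarantees extend to regular likelihood models

Consider now independent observations with a parameter $\theta$ consisting of $\beta$ and finitely many nuisance parameters. Definition 2 is applied to the maximized likelihood ratios of this model. Let $\mathcal I_n(\theta)$ be the average Fisher information per observation. Let $X_\theta$ be a matrix such that $(X_\theta^TX_\theta)^{-1}$ is the $\beta$-block of $\{n\mathcal I_n(\theta)\}^{-1}$, and compute $\mathrm{se}_j$ from $X_\theta$.

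**Theorem 5 (Uniform error rates in general regression).** Fix $\nu,\mu,h,\tau$ and $v$. Let $K$ be a set of parameter values with $S\subseteq v$ on which the conditions of Appendix A hold.

(a) For $b>1$, we have $\alpha_{v,\theta}/\bar\alpha_N\to1$ uniformly over those $\theta\in K$ with
$$|\beta_j|\ge b\,\big(1+\sqrt{|S|}\big)\sqrt{\log n}\ \mathrm{se}_j\qquad\text{for all }j\in S.$$

(b) If $|v|=k\ge1$, $0<\rho<k^{-1/2}$ and $\rho_v(X_\theta)\le\rho$ throughout $K$, then $\sup_{\theta\in K}\alpha_{v,\theta}=O(n^{-\kappa/2}/\log n)$.

*Proof.* By Theorems 1 and 3 and the coupling of Zaitsev (1987). See Appendix G. ∎

Since $\mathrm{se}_j=O(n^{-1/2})$, the condition in (a) eventually holds at every fixed $\theta$, and under any fixed minimum effect size. Under our regularity conditions, part (a) therefore contains the pointwise FPR and FWER statements of Fryer et al. Their two-variable theorem for non-singular designs follows from Theorem 1(a).

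## 6. Discussion

Dimension and weak effects inflate the error rate in different ways. Polynomially many variables cost at most a constant factor, and (1) corrects for it without knowledge of the design. Weak effects change the exponent of $n$. Several of them can each be too small to enter the model, while a null variable correlated with all of them collects enough signal to be declared significant. Pairwise correlations can miss this. Multiple correlations detect the risk: by Theorem 4, variance inflation factors below $(\nu-1)/(\nu-2)$ guarantee a vanishing strong-sense FWER for fixed $\nu\ge3$, and no larger bound does. The Bayesian false discovery rate, which is conditional on the prior, is unaffected.

The results have limits. Growing dimension is treated only for Gaussian regression with known variance, and the separation constant is shown to be sharp only for $a=0$. Theorems 3 and 4 describe the worst design in a class, up to constants, and a particular design may do better. The conditions of Appendix A differ from those of Fryer et al. They include fourth moments and a quantitative identifiability condition, which we use to approximate probabilities smaller than $n^{-1/2}$.

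## Appendix A. Regularity conditions

These conditions are used only in Theorem 5. Let $l_i$ be the log-likelihood of observation $i$, and let $l=\sum_il_i$. The parameter space contains a ball of fixed radius around each $\theta\in K$. All bounds are uniform in $i$, $n$ and the true value $\theta\in K$.

(i) Each $l_i$ is three times continuously differentiable on that ball. Its first and second derivatives at $\theta$, and the suprema of its absolute third derivatives over the ball, have bounded fourth moments.

(ii) Each score has mean zero. The average score covariance $\mathcal I_n(\theta)$ equals the average expected negative Hessian, and its eigenvalues are bounded away from zero.

(iii) For each fixed $\delta>0$, with probability $1-O(n^{-3/5})$, we have $l(\theta')-l(\theta)\le-\log^2n$ whenever $\|\theta'-\theta\|\ge\delta$.

For concave log-likelihoods, (iii) follows from (i) and (ii), as shown in Step 2 of Appendix G. The conditions therefore hold on compact sets for logistic and Poisson regression, given bounded covariates whose normalized Gram matrix is uniformly non-singular. They hold likewise for normal regression with unknown variance, which is concave in $(\beta/\sigma,1/\sigma)$.

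## Appendix B. Background theory

We use three published results.

**Hypercontractivity** (Nelson, 1973). Let $Y,Y'$ be jointly normal standard vectors with cross-covariance $\varrho I$. If $p_1,p_2>1$ and $(p_1-1)(p_2-1)\ge\varrho^2$, then $\mathbb E[F_1(Y)F_2(Y')]\le\|F_1(Y)\|_{p_1}\|F_2(Y')\|_{p_2}$ for non-negative $F_1,F_2$.

**Gaussian Poincaré inequality** (see Boucheron et al., 2013, Chapter 3). A 1-Lipschitz function of a standard normal vector has variance at most one.

**Gaussian coupling** (Zaitsev, 1987; see Berthet and Mason, 2006, inequality (1.1)). Let $V$ be a sum of independent centred vectors, each of norm at most $B$, and let $\delta>0$. Then $V$ can be coupled with a centred normal vector $\Gamma$ of the same covariance so that $\Pr(\|V-\Gamma\|>\delta)\le C_1e^{-C_2\delta/B}$. The positive constants depend only on the dimension.

We also use two elementary bounds. If $\chi^2$ has at most $j$ degrees of freedom, $z>0$ and $0<u<1$, then $\min(1,w)\le w^u$ gives
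$$\mathbb E\min(1,ze^{\chi^2/2})\le z^u(1-u)^{-j/2}.\tag{B1}$$
For non-negative $V_i$ and $0<\eta\le1$, Markov's inequality gives
$$\Pr\Big(\sum_iV_i\ge\eta\Big)\le\eta^{-1}\sum_i\mathbb E\min(1,V_i).\tag{B2}$$

## Appendix C. Proof of Lemma 1

Write $Z_j=\langle u_j,Y\rangle$, with unit vectors $u_j$ and $Y$ standard normal, and regard $A$ as a function of $Y$. Put $\ell=\log x$, so that $\log N=(T^2-1)\ell$.

*Step 1. Preliminary estimates.* The function $\log A$ is smooth, even and convex. Put $H=\sqrt{2\log(NA)}$. The gradient of $\log A$ is a convex combination of the vectors $Z_ju_j$, so its norm is at most $\max_j|Z_j|\le H$. Hence $H$ is 1-Lipschitz.

For fixed $\gamma>0$, (B1) and (B2) with $1-u=1/\log(Nx^\gamma)$ give
$$\Pr(A\ge x^\gamma)\le e\sqrt{\log(Nx^\gamma)}\ x^{-\gamma}=x^{-\gamma+o(1)}.\tag{C1}$$

*Step 2. Change of measure.* We use a likelihood ratio identity of the kind employed by Siegmund and Yakir (2000) and Chan (2009). For $F\ge0$, integrating first along $u_j$ gives
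$$\mathbb E[e^{Z_j^2/2}F(Y)]=(2\pi)^{-1/2}\,\mathbb E\int_{\mathbb R}F(Y+zu_j)\,dz .$$
Take $F=\mathbb I(A\ge x)/A$ and average over $j$. Let $J$ be uniform on $\{1,\dots,N\}$ and independent of $Y$, and define the random convex function
$$f(t)=\ell^{-1}\log A\big(Y+t\sqrt{2\ell}\,u_J\big).$$
The two half-lines contribute equally because $A$ is even. Thus
$$\Pr(A\ge x)=\frac{\mathbb EQ}{x\sqrt{\pi\ell}},\qquad Q=2\ell\int_0^\infty\mathbb I\{f(t)\ge1\}\,e^{-\ell\{f(t)-1\}}\,dt,$$
and it suffices to bound $\mathbb EQ$.

Put $\omega=Z_J/\sqrt{2\ell}$. Keeping only term $J$ of $A$ shows that
$$f(t)-1\ge(t+\omega)^2-T^2.\tag{C2}$$
Hence $Q\le4\ell T+2$ always. Fix $\eta\in(0,1/2)$, and let $E$ be the event $\{f(0)\le1/2,\ |\omega|\le\eta\}$. By (C1) and the normal tail bound, $\Pr(E^c)$ is exponentially small in $\ell$. So $E^c$ contributes $o(1)$ to $\mathbb EQ$.

On $E$, convexity and (C2) give $\{t\ge0:f(t)\ge1\}=[t_*,\infty)$ with $0<t_*\le T+\eta$, and $f'(t_*)\ge1/(2t_*)$. Since $f$ lies above its tangent at $t_*$,
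$$Q\le2/f'(t_*)\le4t_* .\tag{C3}$$
In particular, $Q$ is bounded on $E$.

*Step 3. Lower bound.* By Step 1, $\sqrt{f(t)+T^2-1}$ is 1-Lipschitz in $t$. It equals $T$ at $t_*$. On $E$, therefore,
$$Q\ge2\ell\int_0^\infty e^{-\ell(2Tw+w^2)}\,dw=1/T-o(1).$$

*Step 4. The function $f$ grows at least quadratically.* We claim that, for fixed $t>0$, $\varrho\in(0,1)$ and $\gamma>\varrho^2$,
$$\Pr\{f(t)\le1,\ f(\varrho t)\ge\gamma\}\to0.\tag{C4}$$
This is an in-probability analogue of the concavity of mutual information in the signal-to-noise ratio (Guo, Shamai and Verdú, 2005).

Put $z=t\sqrt{2\ell}$ and $Y'=\varrho Y+\sqrt{1-\varrho^2}\,Y''$, where $Y''$ is an independent standard normal vector. Define $\tilde f$ as $f$, with $Y'$ in place of $Y$. Relative to the law of $(Y,Y')$, the pair $(Y+zu_J,\ Y'+\varrho zu_J)$ has density
$$B(Y)=\frac1N\sum_je^{zZ_j-z^2/2}\le A(Y).$$
Choose $\gamma'\in(\varrho^2,\gamma)$. Then
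$$\Pr\{f(t)\le1,\ \tilde f(\varrho t)\ge\gamma'\}=\mathbb E\big[B(Y)\,\mathbb I\{A(Y)\le x\}\ \mathbb I\{A(Y')\ge x^{\gamma'}\}\big].$$
Apply hypercontractivity with $p_1=1+\delta$ and $p_2=1+\varrho^2/\delta$. Since $\mathbb EB=1$, we have $\mathbb E[B^{1+\delta}\,\mathbb I(A\le x)]\le x^\delta$. Together with (C1), this bounds the last display by $x$ raised to the power
$$\frac{\delta}{1+\delta}-\frac{\gamma'\delta}{\varrho^2+\delta}+o(1).$$
For small fixed $\delta$, this exponent has a negative limit, so the probability tends to zero.

It remains to replace $\tilde f$ by $f$. Given $J$, the variables $H(Y+\varrho zu_J)$ and $H(Y'+\varrho zu_J)$ have the same mean and variance at most one, so they differ by $O_p(1)$. Each is $O_p(\sqrt\ell)$, by (C1) and the Lipschitz property. The difference of their squares is $2\ell\{f(\varrho t)-\tilde f(\varrho t)\}$. Hence $f(\varrho t)-\tilde f(\varrho t)=O_p(\ell^{-1/2})$, which proves (C4).

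*Step 5. Upper bound.* Take $\varrho=1-\eta$, $\gamma=\varrho^2+\eta^2$ and the grid $t_i=(1+\eta^2)^i/4$, $i\ge0$. Only boundedly many grid points lie below $T+1$. With probability tending to one, $E$ occurs and the event in (C4) occurs at none of these points. Suppose this is so.

If $t_*\le1/4$, then $Q\le1\le T$ by (C3). Otherwise choose $i$ with $t_i\le t_*<t_{i+1}$. Then $f(t_i)\le1$, so $f(\varrho t_i)<\gamma$. By convexity,
$$f'(t_*)\ge\frac{1-\gamma}{t_*-\varrho t_i}\ge\frac{2\eta-2\eta^2}{(\eta+\eta^2)\,t_*}.$$
Now (C3) gives $Q\le(T+\eta)(1+\eta)/(1-\eta)$. As $Q$ is bounded on $E$, the same bound holds for $\mathbb EQ$ up to $o(1)$. Letting $\eta\downarrow0$ proves the upper bound. No estimate has depended on the vectors $u_j$.

*Step 6. Independence.* If the $u_j$ are orthogonal, shifting along $u_J$ changes only term $J$. On $E$, the other terms contribute at most $\sqrt x$ to $A$, so at $t_*$ term $J$ contributes $x(1+o(1))$. It follows that $f'(t_*)=2(t_*+\omega)(1+o(1))=2T+o(1)$. By (C3), $\mathbb EQ\le1/T+o(1)$.

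*Step 7. Common correlation.* Write $Z_j=\sqrt\varrho\,W+\sqrt{1-\varrho}\,W_j$ with independent standard normals. Condition on $W=w$, where $(1+\eta)\sqrt\varrho\,x\le e^{w^2/2}\le x/\eta$.

Completing the square shows that the independent variables $V_j=\sqrt\varrho\,e^{(Z_j^2-w^2)/2}$ have mean one. Under the law tilted by $V_j$, the variable $Z_j$ is normal with mean $w/\sqrt\varrho$ and variance $(1-\varrho)/\varrho$. Under that law, $\log V_j=(1/\varrho-1)\ell+O_p(\sqrt\ell)$.

Choose $\gamma$ with $1/\varrho-1<\gamma<\liminf T^2-1$. Then $\mathbb E[V_j\,\mathbb I(V_j>x^\gamma)]\to0$. The average of the truncated variables $V_j\,\mathbb I(V_j\le x^\gamma)$ has variance at most $x^\gamma/N\to0$, so it tends to one in probability. Hence $\Pr(A\ge x\mid W=w)\to1$ uniformly over the stated range of $w$. Therefore
$$\Pr(A\ge x)\ge(1-o(1))\big[G\{(1+\eta)\sqrt\varrho\,x\}-G(x/\eta)\big].$$
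Divide by $G(x)$, let $x\to\infty$, and then let $\eta\downarrow0$. ∎

## Appendix D. Proof of Theorem 1

We bound the contribution of each model in expectation and then sum, following the strategy of Rossell (2022).

*Step 1. A bound for one model.* Put $\chi_s=\|(P_{S\cup s}-P_{S\cap s})g\|$. Its square is chi-squared with at most $m+d$ degrees of freedom. We have
$$2\log R_{s:S}=\|(P_{S\cup s}-P_S)y\|^2-\|(P_{S\cup s}-P_s)y\|^2\le\chi_s^2-(\Delta_s-\chi_s)_+^2 .$$
Suppose that $\Lambda\ge0$ satisfies
$$c\,\big(\Delta_s/\sqrt{2L}-\sqrt\Lambda\big)_+^2\ge\Lambda+d-m.\tag{D1}$$
If $\chi_s^2\le2L\Lambda$, then $\mathrm{PO}_{s:S}\le\varepsilon^\Lambda e^{\chi_s^2/2}$. Otherwise $\varepsilon^\Lambda e^{\chi_s^2/2}>1$. In both cases $\min(1,\mathrm{PO}_{s:S})\le\min(1,\varepsilon^\Lambda e^{\chi_s^2/2})$. By (B1) with $u=1-1/L$,
$$\mathbb E\min(1,\mathrm{PO}_{s:S})\le(e\varepsilon)^\Lambda L^{(m+d)/2}.\tag{D2}$$

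*Step 2. Summing over models.* As $a'\downarrow a$, the ratio $\phi_{a'}(d)/\phi_a(d)$ tends to one uniformly in $d\ge1$. Fix $a'\in(a,1)$ so that this ratio is at most $\sqrt b$ and $3/(1-a')\le4/(1-a)$. For large $n$, separation gives
$$\sqrt c\,\Delta_s/\sqrt{2L}\ge\phi_{a'}(d)\qquad\text{when }d\ge1\text{ and }m\le3d/(1-a').$$
For these models, (D1) holds provided that
$$\Lambda\le\frac{1+2a'd}{1-a'}\qquad\text{and}\qquad\Lambda+d-m\le(1+2a')d.\tag{D3}$$

Put $q=\nu(e\varepsilon)^{a'}\sqrt L=\varepsilon^{a'-a+o(1)}$. At most $\nu^j$ models have $m+d=j$. We consider the sums of $\mathrm{PO}_{s:S}$ over three classes.

- Let $U_0$ be the sum over $d\ge1$, $m=0$. The choice $\Lambda=a'd$ satisfies (D3). The bounds (D2) sum to $O(q)$.

- Let $U_1$ be the sum over $d\ge1$, $m\ge1$. Take $\Lambda=1+a'(m+d)$, so that $\Lambda+d-m=1+(1+a')d-(1-a')m$. If this is non-positive, (D1) is automatic. Otherwise $1\le m<\{1+(1+a')d\}/(1-a')\le3d/(1-a')$, and these bounds on $m$ give (D3). The bounds (D2) sum to $O(\varepsilon q^2)$.

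- Let $U_2(v)$ be the sum over $d=0$, $m\ge2$, $s\not\subseteq v$. Take $\Lambda=m$, for which (D1) is automatic. There are at most $N\nu^{m-1}$ such models for each $m$. The bounds (D2) sum to $O(N\varepsilon\sqrt L\,q)$.

Since $\bar\alpha_N\asymp N\varepsilon/\sqrt L$, (B2) shows that for each fixed $\eta>0$,
$$\Pr(U_0>\eta)=o(1),\qquad\Pr\{U_1+U_2(v)>\eta\}=o(\bar\alpha_N).\tag{D4}$$

*Step 3. Upper bound.* For $j\notin S$ we have $(I-P_S)x_j\ne0$. Otherwise $x_j$ could replace a column in $S$ without changing the span, contradicting separation. So $R_{S\cup\{j\}:S}=e^{Z_j^2/2}$, where the $Z_j$ are jointly normal, have standard margins, and are independent of $P_Sy$.

Let $A$ be the average of $e^{Z_j^2/2}$ over $j\notin v$, and put $x=\tau/(N\varepsilon)$. After division by $\mathrm{PO}_S$, the numerator of $\mathrm{PO}(v)$ is at most $N\varepsilon A+U_1+U_2(v)$ and its denominator is at least one. By (D4),
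$$\alpha_{v,\beta}\le\Pr\{A\ge(1-\eta)x\}+o(\bar\alpha_N).\tag{D5}$$
Here $T^2\le1/(1-a)+o(1)$. Part (a) follows from Lemma 1 and $G\{(1-\eta)x\}\sim G(x)/(1-\eta)$, on letting $\eta\downarrow0$.

*Step 4. Lower bound for $v=S$.* The normalized numerator is at least $\varepsilon\sum_{j\notin v}e^{cZ_j^2/2}\ge\varepsilon(NA)^c$. Because $\xi_nL\to0$, for large $n$ it exceeds $(1+4\eta)\tau$ whenever $A\ge(1+5\eta)x$. When $v=S$, the normalized denominator is $1+U_0$. This is a function of $P_Sy$, and so is independent of $A$. Thus
$$\alpha_{S,\beta}\ge(1-o(1))\Pr\{A\ge(1+5\eta)x\},\tag{D6}$$
and Lemma 1 gives part (b).

*Step 5. Lower bound for general $v$ when $a=0$.* The normalized denominator is at most
$$1+U_0+U_1+U_2(S)+V,\qquad V=\varepsilon\sum_{i\in v\setminus S}e^{Z_i^2/2}.$$
Since $\nu=\varepsilon^{-o(1)}$, the bounds in Step 2 give $\Pr\{U_1+U_2(S)>\eta\}=o(\bar\alpha_1)$.

If $V>\eta$ and $A\ge x$, then $|Z_i|$ and $|Z_j|$ both exceed $(1-o(1))\sqrt{2L}$ for some $i\in v\setminus S$ and $j\notin v$. The variables $Z_i\pm Z_j$ have variance at most $2(1+\bar\rho)$. This event therefore has probability at most $\nu^2\varepsilon^{2/(1+\bar\rho)+o(1)}=o(\bar\alpha_1)$.

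Outside these two events, Step 4 applies unchanged. With part (a), this proves part (c). ∎

## Appendix E. Proof of Theorem 2

*Part (a).* Apply (D5) and (D6) with $S=v=\emptyset$, where $T^2\to1/(1-a)$, and use the last two statements of Lemma 1.

*Part (b).* We use a design of the kind familiar from counterexamples to lasso consistency (Zhao and Yu, 2006). Let $x_1,\dots,x_k,e_0$ be orthonormal and put $\bar x=k^{-1/2}\sum_{j=1}^kx_j$. Add a null variable, labelled $0$, given by
$$x_0=\rho\,\bar x+\sigma e_0,\qquad\sigma=\sqrt{1-\rho^2}.\tag{E1}$$
Put $B=b(1+\sqrt k)$ and $M=B\sqrt{\rho^2+k\sigma^2}/\sigma$, and take $X\beta=M\sqrt{2L}\,\bar x$. For $1\le j\le k$, the distance from $x_j$ to the span of the other columns is $1/\mathrm{se}_j=\sigma/\sqrt{\rho^2/k+\sigma^2}$. Hence $\beta_j/\mathrm{se}_j=B\sqrt{2L}$, as required.

Fix $w\in(b,1)$. The event
$$\|P_Sg\|\le1,\qquad0\le\langle e_0,g\rangle-w\sqrt{2L}\le1$$
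has probability $\varepsilon^{w^2+o(1)}$. For small $\sigma$ we have $M^2\ge k$. On this event, then,
$$L^{-1}\log\sum_{s\subseteq S}\mathrm{PO}_s\to M^2-k,\qquad L^{-1}\log\mathrm{PO}_{\{0\}}\to(\rho M+\sigma w)^2-1 .$$
As $\sigma\downarrow0$, the second limit minus the first tends to
$$-B^2+2Bw+k-1=(1-b^2)(k-1)+2B(w-b)>0 .$$
Fix $\sigma$ small enough that the difference is positive. For large $n$, the event then implies a familywise error. So $\mathrm{FWER}(\beta)\ge\varepsilon^{w^2+o(1)}$, whereas $\bar\alpha_\nu=\varepsilon^{1+o(1)}$. ∎

## Appendix F. Proof of Theorem 3

Constants $C,C'$ are positive, may change from line to line, and depend only on $\nu$, $\rho$ and $\tau$. Put $D_0=\sqrt{2kL/c}$.

*Step 1. Upper bound for $r<1$.* If $\mathrm{PO}(v)\ge\tau$, then $\mathrm{PO}_{s\cup t}\ge\tau2^{-\nu}\max(\mathrm{PO}_s,\mathrm{PO}_v)$ for some $s\subseteq v$ and some non-empty $t$ disjoint from $v$. Put $\lambda=r/k$ and $\lambda'=p\min(\lambda,1-\lambda)>0$. By (4),
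$$R_{v\cup t:v}\ge C\,\varepsilon^{-p(|t|-r+\lambda|s|)}\exp\{\lambda'|\log\mathrm{PO}_{v:s}|\}.\tag{F1}$$
If $|t|\ge2$ or $s\ne\emptyset$, the chi-squared tail bounds the probability of (F1) by $\varepsilon^{\kappa+p\lambda+o(1)}$, which is negligible.

If $|t|=1$ and $s=\emptyset$, then $2\log R_{v\cup t:v}$ is $\chi_1^2$ and is independent of $D=\|P_vy\|$. Also
$$|\log\mathrm{PO}_v|=\tfrac c2|D^2-D_0^2|\ge\tfrac c2D_0|D-D_0|.$$
Since $G(z)\le1/(z\sqrt{\pi\log z})$ for $z>1$, the probability of (F1) is at most
$$C\,\varepsilon^\kappa L^{-1/2}\ \mathbb E\exp\{-\tfrac c2\lambda'D_0|D-D_0|\}.$$

The density of $D$ is at most $k^{3/2}$, whatever $\beta$ may be. To see this, express $P_vy$ in orthonormal coordinates. One coordinate has absolute value at least $D/\sqrt k$, and there the derivative of $D$ in that coordinate is at least $1/\sqrt k$ in absolute value. Given the other coordinates, such values with $D$ in an interval $I$ have Lebesgue measure at most $2\sqrt k\,|I|$. The normal density is below $1/2$, and summing over coordinates gives the claim.

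The last expectation is therefore $O(1/D_0)$, and $\alpha_n^*=O(\varepsilon^\kappa/L)$.

*Step 2. Lower bound for $r<1$.* Let the untested columns $x_1,\dots,x_k$ be unit vectors with common inner product $-\delta$, for any fixed $\delta\in(0,1/k]$. Let $\bar x$ be their sum, normalized to unit length. For $s\subset v$ with $0<|s|<k$,
$$\|P_s\bar x\|^2=\frac{|s|}k\cdot\frac{1-(k-1)\delta}{1-(|s|-1)\delta}<\frac{|s|}k .\tag{F2}$$
Define one tested column $x_0$ by (E1), with $e_0$ a unit vector orthogonal to $x_1,\dots,x_k$. Take any further tested columns orthogonal to all other columns. Then $\rho_v=\rho$. Let $X\beta=D_0\bar x$.

Consider the event that $0\le\langle\bar x,g\rangle\le1/D_0$ and that the component of $P_vg$ orthogonal to $\bar x$ has norm at most one. It has probability at least $C/\sqrt L$. On it, $\mathrm{PO}_\emptyset=1$ and $\mathrm{PO}_v\le e^2$, and the odds of all other null models tend to zero by (F2). So the denominator of $\mathrm{PO}(v)$ is bounded.

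Rejection then follows if $\langle x_0,y\rangle\ge\sqrt{2L/c}+C/\sqrt L$ for a sufficiently large $C$. As $\rho D_0=r\sqrt{2L/c}$, it suffices that
$$\langle e_0,g\rangle\ge\sqrt{2\kappa L/c}+C'/\sqrt L .$$
This event is independent of the first, and has probability at least $C\varepsilon^{\kappa/c}/\sqrt L$. Since $\xi_nL\to0$, the product of the two probabilities is at least $C\varepsilon^\kappa/L$.

*Step 3. The case $r\ge1$.* Use the same design with $\delta=0$. The denominator of $\mathrm{PO}(v)$ is then $\prod_{j=1}^k(1+\varepsilon e^{c\langle x_j,y\rangle^2/2})$.

If $r>1$, take $\beta_j=w\sqrt{2L}$ for $1\le j\le k$, where $1/r<w<1$. The denominator tends to one in probability. Meanwhile $\langle x_0,y\rangle=rw\sqrt{2L}+O_p(1)$, so $\mathrm{PO}_{\{0\}}\to\infty$ in probability. This proves (c).

If $r=1$, take $\beta_j=\sqrt{2L/c}$. With a fixed positive probability, $\langle x_j,g\rangle\in[-1,0]$ for all $1\le j\le k$ and $\sigma\langle e_0,g\rangle\ge2$. The denominator is then at most $2^k$, while $\langle x_0,y\rangle\ge\sqrt{2L/c}+1$, so that $\mathrm{PO}_{\{0\}}\to\infty$. This proves (b).

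*Step 4. Multiple correlations of these designs.* For Theorem 4, let $\nu=k+1$. The multiple correlation of $x_0$ is $\rho$. If $k=1$, the same holds for $x_1$. If $k\ge2$ and $\delta=0$, each other variable has squared multiple correlation
$$\frac{\rho^2}{k(1-\rho^2)+\rho^2}<\rho^2 .$$
By continuity, this strict inequality persists for small $\delta>0$. ∎

## Appendix G. Proof of Theorem 5

All estimates are uniform over $\theta\in K$. Write $\mathcal J=n\mathcal I_n(\theta)$.

*Step 1. Coupling the score.* The vectors $V_i=\mathcal J^{-1/2}\nabla l_i(\theta)$ are centred, with $\mathbb E\|V_i\|^4=O(n^{-2})$. Their sum $U$ has identity covariance. Replace $V_i$ by zero when $\|V_i\|>n^{-1/10}$. This changes $U$ with probability $O(n^{-3/5})$. The truncated sum has mean $O(n^{-7/10})$ and covariance $I+O(n^{-4/5})$.

Centre the truncated vectors, apply the Gaussian coupling with $\delta=n^{-1/20}$, and standardize the resulting normal vector. We obtain a standard normal vector $g$ such that, with probability $1-O(n^{-3/5})$,
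$$\|g\|\le\log n,\qquad\|U-g\|\le2n^{-1/20}.$$

*Step 2. Expanding the likelihood.* By Chebyshev's inequality, with probability $1-O(n^{-4/5})$, the average negative Hessian is within $n^{-1/10}$ of $\mathcal I_n(\theta)$ and the average third-derivative envelope is bounded by a constant. Work on these events and that of Step 1. For $\theta'=\theta+\mathcal J^{-1/2}u$ in the ball of Appendix A, Taylor's theorem gives
$$\big|l(\theta')-l(\theta)-\langle U,u\rangle+\|u\|^2/2\big|\le C\big(n^{-1/10}+\|\theta'-\theta\|\big)\|u\|^2 .$$

Compare $l(\theta')-l(\theta)$ with $\langle g,u\rangle-\|u\|^2/2$. For $\|u\|\le10\log n$, they differ by $o(1)$. Now fix a small $\delta>0$. For $\|u\|\ge10\log n$ and $\|\theta'-\theta\|\le\delta$, both are at most
$$2\|u\|\log n-\|u\|^2/4\le-\log^2n .$$
The bound $-\log^2n$ extends to $\|\theta'-\theta\|>\delta$, directly for the quadratic and by condition (iii) for the likelihood. If $l$ is concave, the extension follows instead from the bound on the sphere of radius $\delta$, which verifies (iii).

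*Step 3. Comparing posterior odds.* Let $M_s$ and $M_s^*$ be the suprema of these two functions subject to $\beta'_j=0$ for $j\notin s$. By Step 2,
$$\max(M_s,-\log^2n)=\max(M_s^*,-\log^2n)+o(1),\qquad M_S\ge0,\quad M_S^*\ge0 .$$
The quadratic is the log-likelihood ratio of the Gaussian model $\mathcal J^{1/2}\theta+g$. After its nuisance columns are projected out, this is the model of Definition 1 with design $X_\theta$. Denote its odds by $\mathrm{PO}^*$.

Since $\varepsilon^{-\nu}e^{-c\log^2n}\to0$, we have $\mathrm{PO}_{s:S}=(1+o(1))\mathrm{PO}^*_{s:S}+o(1)$ for each of the finitely many models. Both normalized denominators are at least one. So, with probability $1-O(n^{-3/5})$,
$$\mathrm{PO}(v)=(1+o(1))\,\mathrm{PO}^*(v)+o(1),$$
with deterministic bounds on the error terms. For each fixed $\eta\in(0,\tau)$, it follows that
$$\Pr\{\mathrm{PO}^*(v)\ge\tau+\eta\}-O(n^{-3/5})\ \le\ \alpha_{v,\theta}\ \le\ \Pr\{\mathrm{PO}^*(v)\ge\tau-\eta\}+O(n^{-3/5}).$$

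*Step 4. Conclusion.* The error $n^{-3/5}$ is negligible beside both $\bar\alpha_N$ and $n^{-\kappa/2}/\log n$. Part (b) therefore follows from Theorem 3(a).

For part (a), the matrix $X_\theta^TX_\theta$ has bounded condition number, so its partial correlations are bounded away from $\pm1$. Since $2L=\log n+O(1)$, the effect size condition implies $b'$-separation for any fixed $b'\in(1,b)$ and all large $n$. Apply Theorem 1(c) at the thresholds $\tau\pm\eta$, and let $\eta\downarrow0$. ∎
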